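# Matching Bounds on the Asymptotic Matrix-Vector Cost of Refining Several Eigenvectors of $Ax=\lambda Bx$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an absolute constant, how many products with $A$ and $B$ are needed to refine the $p$ lowest eigenvectors of a symmetric definite pencil. The setting is exact arithmetic, with known spectral estimates and a sufficiently accurate start. The cost is worst-case over all dimensions and asymptotic as the error $\varepsilon$ tends to zero. Let $\alpha$ be the conjugate-gradient cost of the hardest wanted eigenspace and $\beta$ that of one linear system in $B$, both per unit of $\log(1/\varepsilon)$. Every method, randomized or not, has cost at least $\max(\alpha,p\beta)$, and we construct one with cost at most $\alpha+105p\beta$. When the wanted eigenvalues are simple, each additional eigenvector therefore costs only a bounded number of solves with $B$, however small the spectral gap. In that case, simultaneous iterations that update all $p$ columns can miss the optimum by a factor approaching $p$.

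## I. INTRODUCTION

Let $A$ and $B$ be real symmetric matrices with $B$ positive definite. We seek the invariant subspace of
$$Ax=\lambda Bx \tag{1}$$
that belongs to the $p$ smallest eigenvalues. The matrices may be applied to vectors but not factored.

For this problem Longsine and McCormick [1] introduced the simultaneous Rayleigh-quotient methods SIRQIT-G, SIRQIT-G2, and SIRQIT-CG. They bounded the asymptotic rate of the first in terms of the eigenvalues and the condition number $K$ of $B$. They also proposed comparing SIRQIT-CG with a Lanczos process that uses inner conjugate-gradient iterations. We ask how far their rates can be improved by any method at all.

Put $\kappa=(\lambda_n-\lambda_p)/(\lambda_{p+1}-\lambda_p)$, and for the moment let $K\ge2$. Corollary 1 of [1], applied to the last column, corresponds to order $pK\kappa$ products per digit of accuracy. Running every column at the conjugate-gradient rate would lower this to $p\sqrt{K\kappa}$. We show that, for simple wanted eigenvalues and from a sufficiently accurate start, the optimal asymptotic cost per digit has order
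$$\sqrt{K\kappa}+p\sqrt K. \tag{2}$$
The theorems also cover multiple eigenvalues and every $K>1$.

The best general upper bound known to us is that of Allen-Zhu and Li [2], which improves on Ge et al. [3]. It is $p\sqrt{K\kappa}$ times logarithmic factors and needs no accurate start. For $B=I$, Simchowitz, El Alaoui, and Recht [4] proved a lower bound of order $p\sqrt\kappa\log n$, using a matrix whose $p$ wanted eigenvalues nearly coincide. Lower bounds for one linear system are classical for deterministic methods [5] and are known for randomized ones [6, 7].

When $B=I$, the factor $p$ can be avoided for separated eigenvalues, because one Krylov space serves every shift (cf. [8, 9]). This shift invariance is lost for general $B$ (see [10] for methods that recycle subspaces in its absence). It can be restored by inverting $B$ to full accuracy at each step, but that introduces a second factor $\log(1/\varepsilon)$. Formula (2) says how much of the work can be shared without paying that factor.

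Our lower bound adapts the Gaussian model and the use of a determinant as a measure of progress from [4]. The matching construction is a single-vector recurrence that solves several systems $(A-d_jB)x_j=c_j$ at once, with different shifts and unrelated right-hand sides. Its description by a generating function follows the summability approach to iterative methods [11]. Its design by analytic interpolation is in the spirit of robust control [12]. The surrounding correction step is of trace-minimization or Jacobi–Davidson type [13, 14], and the scheduling argument is that of Garey and Graham [15].

Section II fixes the cost model. The lower bounds are proved in Sec. III and the matching method is constructed in Sec. IV. Section V shows that the constant in the bound $p\beta$ is sharp for large $p$. Section VI returns to SIRQIT.

## II. THE COST MODEL

As in [1], $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of (1), and the columns of $U_1$ are $B$-orthonormal eigenvectors for the first $p$ of them. For an $n\times p$ matrix $X$ of full rank, $e(X)$ denotes the sine of the largest principal angle between $\operatorname{span}X$ and $\operatorname{span}U_1$ in the $B$ inner product. Unmarked norms are Euclidean.

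The *data* are a number $K>1$ and numbers
$$\ell_1\le\dots\le\ell_p<\mu<\nu .$$
Define
$$h(\chi)=\Big(\log\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^{-1},\qquad\text{so that}\qquad \frac{\sqrt\chi-1}{2}\le h(\chi)\le\frac{\sqrt\chi}{2}.$$
This is the number of Chebyshev or conjugate-gradient steps per unit of $\log(1/\varepsilon)$ at condition number $\chi$. We use the following quantities:

- $m_j$ is the number of indices $i$ with $\ell_i=\ell_j$;
- $\kappa_j=(\nu-\ell_j)/(\mu-\ell_j)$ and $\alpha_j=h(K\kappa_j)$;
- $\alpha=\max_j m_j\alpha_j$ and $\beta=h(K)$.

For $0<\delta<\min\{1,(\mu-\ell_p)/3\}$, let $\mathcal P(\delta)$ be the class of triples $(A,B,X^{(0)})$, of any order $n>p$, such that
$$I\le B\le KI,\qquad |\lambda_j-\ell_j|\le\delta\ \ (j\le p),\qquad \mu\le\lambda_{p+1}\le\lambda_n\le\nu,\qquad e(X^{(0)})\le\delta .$$

A *method* receives the data, $\delta$, $\varepsilon$, and $X^{(0)}$. It learns about the pencil only through *products*: it chooses a vector $v$ and receives $Av$ and $Bv$. Its choices may be randomized and may depend measurably on all earlier answers. Arithmetic is exact, and only products are counted.

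Let $N(\delta,\varepsilon)$ be the least $N$ for which some method, using at most $N$ products, returns an $n\times p$ matrix $X$ with $e(X)\le\varepsilon$ with probability at least $1/2$ on every member of $\mathcal P(\delta)$.

A *round* is a batch of products whose vectors are all chosen before any of them is answered. Batch sizes are bounded independently of $n$.

**REMARK 1.** An iteration of SIRQIT-G, SIRQIT-G2, or SIRQIT-CG that uses all $p$ columns is one round of $p$ products, whatever the step matrix. Once $A$ and $B$ have been applied to the block of gradients, every other product needed in that iteration is a linear combination of known ones.

## III. LOWER BOUNDS

Let $M$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $1/(4n)$ off the diagonal and $1/(2n)$ on it. In this section $o(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$. Fix $z>1$ and put $q=z-\sqrt{z^2-1}$. Then
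$$2qz=1+q^2,\qquad \frac1{\log(1/q)}=h\Big(\frac{z+1}{z-1}\Big).$$

We use two standard facts [16]: $\|M\|=1+o(1)$, and the spectral distribution of $M$ tends to the semicircle law on $[-1,1]$. The integral of $1/(z-x)$ under that law is $2q$. Since the distribution of $M$ is orthogonally invariant, it follows that
$$u^T(zI-M)^{-1}v=2q\,u^Tv+o(1) \tag{3}$$
for vectors $u,v$ that are independent of $M$ and bounded in probability. The same holds after a fixed number of rows and columns are deleted.

Let $E$ consist of the first $r$ columns of the identity, with $r$ fixed, and set
$$X_*=(zI-M)^{-1}E.$$
The following lemma limits how fast $X_*$ can be captured.

**LEMMA 1.** *For each $n$, let a deterministic procedure multiply $M$ by adaptively chosen vectors in $t$ rounds of fixed sizes $k_1,\dots,k_t$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of all these vectors, and put $N'=\sum_i\min(k_i,r)$. Then*
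$$\|\Pi X_*\|\ge \frac{q^{N'/r}}{z+1}-o(1).$$

*Proof.* By orthogonalizing and padding, which can only enlarge their span, we may assume that the chosen vectors are orthonormal. Let $\Pi_i$ project onto the complement of those used in the first $i$ rounds, and let $M_i$ be the compression of $M$ to that complement.

Given the first $i$ rounds, $M_i$ has independent Gaussian entries with the original variances in any orthonormal basis determined by those rounds. This follows by induction. By orthogonal invariance we may take the next vectors as the first basis vectors. The next round then reveals the first $k_{i+1}$ columns of $M_i$, and the remaining block is independent of them.

We construct matrices $R_i$, determined by the first $i$ rounds and bounded in probability, such that
$$\Pi_iX_*=(zI-M_i)^{-1}R_i+o(1). \tag{4}$$
Start with $R_0=E$. In a basis that begins with the vectors of round $i+1$, write
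$$M_i=\begin{pmatrix}M'&H^T\\ H&M_{i+1}\end{pmatrix},\qquad R_i=\begin{pmatrix}Z\\ R'\end{pmatrix}.$$
The Gaussian blocks satisfy $M'=o(1)$, $H^TH=\frac14I+o(1)$, and $H^TR'=o(1)$. Put
$$R_{i+1}=R'+2qHZ,\qquad Y=(zI-M_{i+1})^{-1}R_{i+1}.$$
By (3), $H^TY=q^2Z+o(1)$. Since $2qz-q^2=1$,
$$(zI-M_i)\begin{pmatrix}2qZ\\ Y\end{pmatrix}=\begin{pmatrix}Z\\ R'\end{pmatrix}+o(1).$$
This proves (4) for $i+1$.

The Gram matrices $G_i=R_i^TR_i$ satisfy $G_0=I$ and
$$G_{i+1}=G_i-(1-q^2)Z^TZ+o(1).$$
Here $0\le Z^TZ\le G_i$, and $Z$ has rank at most $\min(k_{i+1},r)$. If $G_i$ is nonsingular, the eigenvalues of $G_i-(1-q^2)Z^TZ$ relative to $G_i$ lie in $[q^2,1]$, and at most $\min(k_{i+1},r)$ of them differ from 1. Hence, whether or not $G_i$ is singular,
$$\det G_{i+1}\ge q^{2\min(k_{i+1},r)}\det G_i-o(1).$$
Thus $\|R_t\|^{2r}\ge\det G_t\ge q^{2N'}-o(1)$. The assertion follows from (4), because $\|zI-M_t\|\le z+1+o(1)$. ■

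**THEOREM 1.** *For all data and every $\delta$ allowed in Sec. II,*
$$\liminf_{\varepsilon\to0}\frac{N(\delta,\varepsilon)}{\log(1/\varepsilon)}\ge\max(\alpha,\ p\beta).$$
*If rounds are counted in place of products, the corresponding lower limit is at least $\alpha_p$.*

*Proof.* We use two families of random pencils $(A',B')$.

*First family.* Take $r=p$ and $D=\operatorname{diag}(\ell_1,\dots,\ell_p)$. Choose $z>1$ and $\gamma>0$ with $1<\gamma(z-1)<\gamma(z+1)<K$, and put
$$B'=\gamma(zI-M),\qquad A'=\mu B'-\frac{\gamma}{2q}E(\mu I-D)E^T .$$
The ratio $\chi=(z+1)/(z-1)$ can be taken arbitrarily close to $K$.

*Second family.* Fix $j$, and take $r=m_j$ and $D=\ell_jI_r$. Choose $1<b_-<b_+<K$ and $\mu<\mu'<\nu'<\nu$. Put
$$B'=b_-\frac{I+M}{2}+b_+\frac{I-M}2,\qquad A_0=\mu'b_-\frac{I+M}{2}+\nu'b_+\frac{I-M}2 .$$
Then $A_0-\ell_jB'=\gamma(zI-M)$ for certain $\gamma>0$ and $z>1$, and
$$\chi=\frac{z+1}{z-1}=\frac{b_+(\nu'-\ell_j)}{b_-(\mu'-\ell_j)}$$
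can be taken arbitrarily close to $K\kappa_j$. Set $A'=A_0-\frac{\gamma}{2q}EE^T$.

*Spectral properties.* Since $\|M\|=1+o(1)$, the following hold in both families with probability tending to one. We have $I\le B'\le KI$. Also, $A'$ is obtained by subtracting a positive semidefinite matrix of rank $r$ from a matrix between $\mu B'$ and $\nu B'$. Consequently all but the $r$ smallest eigenvalues of the pencil lie in $[\mu,\nu]$.

By (3), $E^TX_*=2qI+o(1)$, and substitution gives
$$A'X_*=B'X_*D+o(1). \tag{5}$$
Expand (5) in eigenvectors of the pencil. The part of $X_*$ belonging to eigenvalues in $[\mu,\nu]$ is $o(1)$. The singular values of $X_*$ stay bounded away from zero and infinity, so its $r\times r$ coefficient matrix along the first $r$ eigenvectors has a bounded inverse. Hence the first $r$ eigenvalues are those of $D$ up to $o(1)$, and their eigenspace makes an angle $o(1)$ with $\operatorname{span}X_*$.

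*The input.* Let $D''$ be the diagonal matrix of the remaining $p-r$ numbers $\ell_i$, and set
$$A=A'\oplus D'',\qquad B=B'\oplus I,\qquad X^{(0)}=f(M)E\oplus I .$$
Here $f$ is a polynomial that approximates $1/(z-x)$ on a neighborhood of $[-1,1]$ so well that $e(X^{(0)})\le\delta/2+o(1)$. Its degree $d$ is independent of $n$ and $\varepsilon$. The triple belongs to $\mathcal P(\delta)$ with probability tending to one.

*Simulation.* Suppose that a method achieves accuracy $\varepsilon$ on $\mathcal P(\delta)$ with $N$ products, and stop it after $N$ products on every input. For each large $n$ we can fix its random choices so that it succeeds with probability at least $1/3$ over $M$.

Forming $X^{(0)}$ takes $d$ rounds with $M$. Each product with $A$ and $B$ takes one product with $M$. In a final round, multiply $M$ by the first $n$ coordinates of each output column. Lemma 1 then applies with $N'\le N+(d+1)r$.

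On success, every $u\in\operatorname{span}U_1$ lies within distance $\sqrt K\varepsilon\|u\|$ of the span of the output. Therefore
$$\|\Pi X_*\|\le\frac{\sqrt K\,\varepsilon}{z-1}+o(1).$$
Letting $n\to\infty$ gives $q^{N/r+d+1}\le\chi\sqrt K\,\varepsilon$, that is,
$$N\ge r\,h(\chi)\log(1/\varepsilon)-O(1).$$
The first family yields the constant $p\beta$, and the second yields $m_j\alpha_j$.

A method with $t$ rounds has $N'\le r(t+d+1)$. The second family with $j=p$ then proves the last assertion. ■

## IV. ATTAINABLE RATES

One might expect the two obstructions in Theorem 1 to combine into a cost $\sum_j\alpha_j$. The next theorem shows that the true cost can be much smaller.

**THEOREM 2.** *For all data there are constants $\delta>0$ and $C$, depending only on the data, and a deterministic method that achieves $e(X)\le\varepsilon$ on $\mathcal P(\delta)$ with at most*
$$(\alpha+105\,p\beta)\log(1/\varepsilon)+C$$
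*products, for every $0<\varepsilon<1$.*

The proof uses three lemmas about linear systems
$$(\hat A+s_j\hat B)x_j=c_j,\qquad s_j>0, \tag{6}$$
where $\hat A$ and $\hat B$ are symmetric and
$$0\le\hat A\le\hat B,\qquad I\le\hat B\le KI. \tag{7}$$
All estimates below are uniform over such matrices, their order, and the right-hand sides. All computations are deterministic.

Because the shifts will come from Ritz values, we allow them to vary slightly. We say that distinct shifts $s_j$ can be *advanced together at rates* $v_j$ if the following holds. For each $\gamma\in(0,1)$ there are a constant $C$ and a neighborhood of $(s_j)$ such that, for all shifts in that neighborhood and every $N$, at most $N$ products give approximations with
$$\|\tilde x_j-x_j\|\le Ce^{-(1-\gamma)v_jN}\|x_j\|\quad\text{for all }j.$$

A list of shifts, possibly with repetitions, has *cost at most* $c$ if the following holds. For each $c'>c$, uniformly in a neighborhood of the list, all its systems can be solved to relative error $\xi$ with $c'\log(1/\xi)$ products when $\xi$ is small. Costs add when lists are joined.

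Let $\varphi$ be continuous and positive on $(0,1]$, with $y\varphi(y)$ increasing and tending to zero as $y\to0$. Every $s>0$ then has a unique *node* $y\in(0,1)$, and a continuous *rate* $\rho(s)$, given by
$$s=\frac{y\varphi(y)}{1-y^2},\qquad \rho(s)=\log\frac{1+y}{1-y}. \tag{8}$$
Call $(\varphi,\Omega)$ *admissible* if, whenever distinct shifts satisfy $\sum_j\rho(s_j)\le\Omega$, there are real rational functions $P$ and $Q$, analytic for $\operatorname{Re}y>0$, such that
$$\begin{gathered}
\operatorname{Re}(P(y)-y)\ge0,\qquad \operatorname{Re}(Q(y)-y)\ge0\qquad(\operatorname{Re}y>0),\\
P(1)\ge KQ(1),\qquad P(y_j)=Q(y_j)=\varphi(y_j)\ \text{ at the nodes } y_j .
\end{gathered} \tag{9}$$

**LEMMA 2.** *If $(\varphi,\Omega)$ is admissible, then distinct shifts with $\sum_j\rho(s_j)<\Omega$ can be advanced together at rates $\rho(s_j)$.*

*Proof.* Put $K'=P(1)/Q(1)\ge K$ and
$$B_1=\frac{K'I-\hat B}{K'-1},\qquad B_2=\frac{K'(\hat B-I)}{K'-1}.$$
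These matrices are positive semidefinite, with $B_1+B_2=\hat B$ and $B_1+B_2/K'=I$. For $|\zeta|<1$, let $y=(1-\zeta)/(1+\zeta)$ and
$$F(\zeta)=(y^{-1}-y)\hat A+P(y)B_1+Q(y)B_2 .$$
With $\zeta_j=e^{-\rho(s_j)}$, (8) and (9) give
$$F(0)=P(1)I,\qquad F(\zeta_j)=(y_j^{-1}-y_j)(\hat A+s_j\hat B). \tag{10}$$
We may also write
$$F=y^{-1}\hat A+y(\hat B-\hat A)+(P-y)B_1+(Q-y)B_2 .$$
Each term is a positive semidefinite matrix times a scalar of nonnegative real part. Both $\operatorname{Re}y$ and $\operatorname{Re}y^{-1}$ are at least $(1-|\zeta|)/(1+|\zeta|)$, and $\hat B\ge I$. Thus $F(\zeta)$ is invertible, and
$$\|F(\zeta)^{-1}\|\le\frac{1+|\zeta|}{1-|\zeta|}. \tag{11}$$

Discard zero right-hand sides and scale the others to unit length. Let $f(\zeta)=\sum_kf_k\zeta^k$ be the vector Lagrange polynomial with $f(\zeta_j)=(y_j^{-1}-y_j)c_j$. The function
$$w(\zeta)=F(\zeta)^{-1}f(\zeta)=\sum_{k\ge0}w_k\zeta^k$$
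is analytic in the unit disk, and $w(\zeta_j)=x_j$ by (10).

The Taylor coefficients $F_i$ of $F$ are known real combinations of $\hat A$, $\hat B$, and $I$. Hence
$$w_k=\frac1{P(1)}\Big(f_k-\sum_{i=1}^kF_iw_{k-i}\Big) \tag{12}$$
requires just one new product, the one with $w_{k-1}$.

Cauchy's estimate on $|\zeta|=k/(k+1)$, together with (11), gives $\|w_k\|\le3(2k+1)\max_{|\zeta|\le1}\|f(\zeta)\|$. Therefore $\tilde x_j=\sum_{k<N}w_k\zeta_j^k$ satisfies
$$\|\tilde x_j-x_j\|\le C(N+1)e^{-\rho(s_j)N}.$$
Here $C$ depends only on the nodes and is locally bounded while they are distinct. Finally, $\|x_j\|\ge1/(K(1+s_j))$, and the strict inequality $\sum_j\rho(s_j)<\Omega$ persists in a neighborhood of the shifts. ■

The next lemma supplies admissible pairs. It shows that sharing the recurrence slows each system by a relative amount at most proportional to $\beta\Omega$.

**LEMMA 3.** *If $0<\Omega\le1/(32\beta)$, there is an admissible pair $(\varphi,\Omega)$ with*
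$$Ky\le\varphi(y)\le K(1+24\beta\Omega)\,y,\qquad 0<y\le1. \tag{13}$$

*Proof.* We take
$$\varphi=P=y+k(y+g),\qquad Q=y+kT,\qquad T=y+g-V, \tag{14}$$
where $k\ge K-1$ and the function $g$ do not depend on the nodes, and $V$ vanishes at the nodes. In both cases below, $g$ is a positive multiple of $y/(y+c)^2$ with $c>0$. Thus $\operatorname{Re}g\ge0$ in the right half plane, $y\varphi(y)$ increases from zero, and $\varphi(y)\ge Ky$. It remains to verify that $\operatorname{Re}T\ge0$, that $P(1)\ge KQ(1)$, and that the upper bound in (13) holds.

*Case 1: $\Omega\le1/(4\sqrt K)$.* Put
$$\sigma=\Omega/2,\qquad \eta=8\sigma\sqrt K\le1,\qquad a^2=4\sigma^2+18\sigma^2/\eta,\qquad k=(K-1)(1+\eta).$$
Since $\rho(s_j)\ge2y_j$, the nodes sum to at most $\sigma$. Add an auxiliary node $y_0\ge0$ to make the sum exactly $\sigma$, and define
$$b(y)=\prod_{j\ge0}\frac{y-y_j}{y+y_j},\qquad V(y)=b(y)\,\frac{y^2(y+4\sigma)}{y^2+2\sigma y+a^2},\qquad g(y)=\frac{4\eta\sigma^2y}{(y+2\sigma)^2}.$$
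At infinity, $b=1-2\sigma/y+O(y^{-2})$, so $V=y+O(1/y)$. Hence $T$ is analytic on the closed right half plane and vanishes at infinity. By the minimum principle and conjugate symmetry, it suffices to check $\operatorname{Re}T(i\omega)\ge0$ for $\omega>0$.

For $\omega\le2\sigma$ we use $|b(i\omega)|=1$ to obtain
$$|V(i\omega)|\le\frac{\sqrt{20}\,\sigma\omega^2}{a^2-4\sigma^2}\le\frac{\eta\omega^2}{4\sigma}\le\frac{16\eta\sigma^3\omega^2}{(4\sigma^2+\omega^2)^2}=\operatorname{Re}g(i\omega).$$

For $\omega\ge2\sigma$, write $b(i\omega)=e^{i\psi}$ with $\psi=2\sum_j\arctan(y_j/\omega)$. Subadditivity of the arctangent gives
$$2\arctan(\sigma/\omega)\le\psi\le2\sigma/\omega\le1 .$$
In particular $\cos\psi\ge\frac12$, $\omega\sin\psi\le2\sigma$, and $\tan\psi\ge2\sigma/\omega$. Now $-\operatorname{Re}V(i\omega)$ is a positive multiple of
$$\begin{aligned}
&\operatorname{Re}\big[e^{i\psi}(4\sigma+i\omega)(a^2-\omega^2-2i\sigma\omega)\big]\\
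&\qquad=a^2(4\sigma\cos\psi-\omega\sin\psi)+\omega^2(\omega\sin\psi-2\sigma\cos\psi)+8\sigma^2\omega\sin\psi ,
\end{aligned}$$
and all three terms are nonnegative. This proves $\operatorname{Re}T\ge0$.

Next, $b(1)\ge(1-\sigma)/(1+\sigma)$, because $\operatorname{artanh}$ is superadditive. It follows that $1-V(1)\le a^2+6\sigma^2$. Since $g(1)\le4\sigma^2$,
$$T(1)\le14\sigma^2+\frac{18\sigma^2}{\eta}\le\frac{32\sigma^2}{\eta}=\frac{\eta}{2K}.$$
Therefore
$$P(1)-KQ(1)\ge(K-1)\big[(1+\eta)(1-\eta/2)-1\big]\ge0 .$$

Finally, $g(y)\le\eta y$, so
$$\frac{\varphi(y)}y\le1+(K-1)(1+\eta)^2\le K+3(K-1)\eta=K\Big(1+12\,\Omega\,\frac{K-1}{\sqrt K}\Big).$$
This gives (13), because $1/\beta=2\operatorname{artanh}K^{-1/2}\le2\sqrt K/(K-1)$.

*Case 2: $\Omega>1/(4\sqrt K)$.* This occurs only for $K$ near 1. Put $u=1/\beta$, so that $\sqrt K=\coth(u/2)$. The two bounds on $\Omega$ imply $8<u\coth(u/2)\le2+u$, so $u>6$. Thus $K-1=\sinh^{-2}(u/2)\le5e^{-u}$, and
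$$\Omega>\tfrac15,\qquad (K-1)e^\Omega\le5e^{-31u/32}\le\beta/4. \tag{15}$$
Define $b$ as before, but without an auxiliary node. Then $b(1)\ge e^{-\Omega}$. Take
$$k=2(K-1),\qquad V(y)=\frac{b(y)}{b(1)}\,\frac{16y^2}{(1+y)^4},\qquad g(y)=\frac{8e^\Omega y}{(1+y)^2}.$$
On the imaginary axis,
$$\operatorname{Re}g(i\omega)=\frac{16e^\Omega\omega^2}{(1+\omega^2)^2}\ge|V(i\omega)|.$$
The minimum principle applied to $g-V$ shows that $\operatorname{Re}T\ge0$. Since $T(1)=g(1)=2e^\Omega$, (15) gives
$$P(1)-KQ(1)=(K-1)\big[1-4(K-1)e^\Omega\big]\ge0$$
and
$$\varphi(y)/y\le K+17(K-1)e^\Omega\le K(1+24\beta\Omega).\qquad ■$$

Systems with equal shifts cannot share the recurrence (12), and the sum of the rates is limited. The last lemma arranges the work under these two restrictions.

**LEMMA 4.** *Consider a list of $p$ shifts in which $s_j$ occurs $m_j$ times. Let $\Omega_*>0$, $\tau\ge0$, and $0<\theta<1$, and assign to each distinct shift a load $r_j\in(0,\theta\Omega_*]$. Suppose that any set of distinct shifts from the list with total load $\Omega<\Omega_*$ can be advanced together at rates $r_j/(1+\tau\Omega)$. Then the list has cost at most*
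$$\max_j\frac{m_j}{r_j}+p\,(1+\tau\Omega_*)\Big(\tau+\frac1{(1-\theta)\Omega_*}\Big). \tag{16}$$

*Proof.* We first build a schedule in continuous time. Each distinct shift is a job consisting of $m_j$ systems. These are treated one after another, and each requires one unit of work. At time zero, and whenever a job ends, start waiting jobs until no further one can be added with the total load remaining below $\Omega_*$. While the load is $\Omega(t)$, an active job receives work at rate $r_j/(1+\tau\Omega(t))$.

The total work is $p$, so
$$\int\Omega(t)\,dt\le p(1+\tau\Omega_*).$$
Let job $j$ be the last to finish, and let it run from $t_0$ to $t_1$. Before $t_0$ it could not be started, so the load was at least $(1-\theta)\Omega_*$. Hence
$$t_0\le \frac{p(1+\tau\Omega_*)}{(1-\theta)\Omega_*}.$$
Since $1\le(1+\tau\Omega)^{-1}+\tau\Omega$, we also have
$$t_1-t_0\le m_j/r_j+\tau p(1+\tau\Omega_*).$$
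Thus $t_1$ is at most (16).

The schedule has at most $p$ stages, in each of which the set of active systems is constant. Let $L$ be large and start from zero approximations. In a stage of length $\Delta t$, form the residuals of the active systems with at most $p$ products. Then advance their correction equations together with $\lceil L\Delta t\rceil$ products. In all this uses $t_1L+O(1)$ products and leaves each system with relative error at most $C^pe^{-(1-\gamma)L}$, where $C\ge1$. The estimates hold on the intersection of finitely many neighborhoods, and $\gamma>0$ is arbitrary. ■

*Proof of Theorem 2.* Put $s_j=(\mu-\ell_j)/(\nu-\mu)$, so that $\kappa_j=1+1/s_j$. We first show that the list $s_1,\dots,s_p$ has cost at most $\alpha+104.5\,p\beta$.

Define $r_j$ by $\sinh^2(r_j/2)=s_j/K$, and put $\Omega_*=1/(32\beta)$. From $\sinh^{-2}\big(1/(2h(\chi))\big)=\chi-1$ we get
$$\sinh^{-2}\frac1{2\alpha_j}=\sinh^{-2}\frac{r_j}2+\sinh^{-2}\frac1{2\beta}. \tag{17}$$
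In particular, $1/r_j\le\alpha_j$.

If $r_j>\Omega_*/2$, then (17) and the convexity of $\sinh$ on $[0,\infty)$ give $\alpha_j\le64\sqrt2\,\beta<91\beta$. Each such system is solved separately by Chebyshev iteration. Its spectrum lies in $[s_j,K(1+s_j)]$, so its cost is at most $\alpha_j$.

Now take distinct shifts from the rest of the list, with $\Omega=\sum r_j<\Omega_*$. Apply Lemma 3 with any $\Omega'\in(\Omega,\Omega_*]$. By (8), $s_j=(\varphi(y_j)/y_j)\sinh^2(\rho(s_j)/2)$. Hence (13) and convexity give
$$\frac{r_j}{1+12\beta\Omega'}\le\rho(s_j)\le r_j .$$
Apply Lemma 2 and let $\Omega'$ decrease to $\Omega$. The hypothesis of Lemma 4 follows with $\tau=12\beta$ and $\theta=\frac12$. The coefficient of $p$ in (16) is then $\frac{11}8\cdot76\beta=104.5\beta$. Adding the costs of the two parts of the list proves the claim.

For the eigenproblem, fix a small $\xi>0$ and repeat the following steps.

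(i) From the current $X$, compute Ritz vectors $Y$ with $Y^TBY=I$ and $Y^TAY=D=\operatorname{diag}(d_1,\dots,d_p)$, in increasing order. Form $G=AY-BYD$, with columns $g_j$. This takes $p$ products.

(ii) Let $\Pi$ be the Euclidean orthogonal projector onto $\mathcal W=\{w:Y^TBw=0\}$. Solve the $p$ systems
$$\Pi(A-d_jB)w_j=-\Pi g_j,\qquad w_j\in\mathcal W, \tag{18}$$
to relative error $\xi$.

(iii) Replace $X$ by $Y+W$, where $W$ holds the computed solutions.

Suppose that $e=e(X)\le\delta$. For small $\delta$, the constants implied below depend only on the data. The space $\operatorname{span}U_1$ has a basis $Y+W_*$, where the columns of $W_*$ lie in $\mathcal W$ and $W_*=O(e)$. Write
$$A(Y+W_*)=B(Y+W_*)\Theta,$$
where $\Theta$ has eigenvalues $\lambda_1,\dots,\lambda_p$. Multiplication by $Y^T$ gives $\Theta=D+G^TW_*$, and rearrangement gives
$$G=BY(\Theta-D)+BW_*\Theta-AW_* . \tag{19}$$
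These two relations show first that $G=O(e)$ and then that $\Theta-D=O(e^2)$. In particular $d_j\to\ell_j$, uniformly over the class, as $\delta\to0$.

For $w\in\mathcal W$ and small $\delta$,
$$w^TAw\ge\big(\mu-(\mu-\lambda_1)e^2\big)w^TBw\ge\tilde\mu\,w^TBw,\qquad \tilde\mu=\mu-\delta .$$
On $\mathcal W$, the operators $\hat B=\Pi B\Pi$ and $\hat A=\Pi(A-\tilde\mu B)\Pi/(\nu-\tilde\mu)$ therefore satisfy (7). A product with them costs one product with $A$ and $B$. After scaling, (18) has the form (6) with shifts $(\tilde\mu-d_j)/(\nu-\tilde\mu)$, which tend to $s_j$ as $\delta\to0$. For small $\xi$ and $\delta$, step (ii) thus needs at most $(\alpha+104.75\,p\beta)\log(1/\xi)$ products.

Since $\Pi BY=0$, applying $\Pi$ to (19) shows that the columns of $W_*$ satisfy (18) up to $O(e^3)$. The operators in (18) have uniformly bounded inverses, so $W-W_*=O(\xi e+e^3)$. If $\delta^2\le\xi$, it follows that
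$$e(Y+W)\le C_1\xi\,e(X),$$
with $C_1$ independent of $\xi$ and $\delta$. Choose $\xi$ so small that $C_1\xi<1$ and
$$p+(\alpha+104.75\,p\beta)\log\frac1\xi\le(\alpha+105\,p\beta)\log\frac1{C_1\xi},$$
and then choose $\delta$. Repeating (i)–(iii) proves the theorem. ■

**REMARK 2.** Theorems 1 and 2 determine the optimal asymptotic cost within a factor 106 for all data. Their ratio tends to 1 whenever $p\beta/\alpha\to0$. This includes $\kappa_p\to\infty$ with $p$ and $K$ fixed, and also $K\to1$ with the other data fixed. For distinct $\ell_j$ and $K\ge2$, we have $\alpha=\alpha_p$, and the bounds on $h$ give (2).

## V. MANY EIGENVECTORS

When the term $p\beta$ dominates, the constant in Theorem 1 is again exact.

**THEOREM 3.** *Fix $K>1$, $\mu<\nu$, a compact interval $J\subset(-\infty,\mu)$, and $0<\theta<1$. There is a constant $C_0$ with the following property. For every $p$ and all distinct $\ell_1,\dots,\ell_p\in J$, there is a $\delta>0$ such that*
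$$\limsup_{\varepsilon\to0}\frac{N(\delta,\varepsilon)}{\log(1/\varepsilon)}\le\frac{p\beta}{(1-\theta)^2}+C_0 .$$

*Proof.* Put $\Omega_*=(1-\theta)/\beta$ and $u=\coth(\Omega_*/2)$, so that $u>\sqrt K$. Let $\varphi(y)=y+k$. Choose $k$ so large that
$$\frac{1+ku}{1+k/u}\ge K$$
and that $\rho(s)\le\theta\Omega_*$ for all $s=(\mu-\ell)/(\nu-\mu)$ with $\ell\in J$. This choice does not depend on $p$.

Given nodes with $\sum_j\rho(s_j)\le\Omega_*$, let $b(y)=\prod_j(y-y_j)/(y+y_j)$ and
$$P=y+k\,\frac{1+b}{1-b},\qquad Q=y+k\,\frac{1-b}{1+b}.$$
We have $|b|<1$ in the right half plane, $b(y_j)=0$, and $b(1)\ge e^{-\Omega_*}$. These facts give (9), so $(\varphi,\Omega_*)$ is admissible.

Apply Lemmas 2 and 4 with $r_j=\rho(s_j)$ and $\tau=0$. The list of shifts has cost at most
$$\max_j\frac1{\rho(s_j)}+\frac{p\beta}{(1-\theta)^2}.$$
The first term is bounded over $J$. As in the proof of Theorem 2, steps (i)–(iii) transfer this cost to the eigenproblem with an arbitrarily small loss. ■

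## VI. COMPARISON WITH SIRQIT

The following is immediate from Theorems 1 and 2. By Remark 1, it applies to each method of [1] as long as all $p$ columns are used.

**COROLLARY 1.** *Let the $\ell_j$ be distinct, and let $\delta$ be as in Theorem 2. Suppose that an iteration uses one round of $p$ products per step and satisfies $e(X^{(i)})^2\le Cr^i$ on all of $\mathcal P(\delta)$, with $C$ and $0<r<1$ independent of the pencil and its order. Then*
$$r\ge\left(\frac{\sqrt{K\kappa_p}-1}{\sqrt{K\kappa_p}+1}\right)^2 .$$
*Its worst-case asymptotic cost exceeds that of the method of Theorem 2 by a factor of at least $p\alpha_p/(\alpha_p+105p\beta)$. For fixed $p$ and $K$, this factor tends to $p$ as $\kappa_p\to\infty$.*

For the last column, Corollary 1 of [1] gives the factor $\big((K\kappa_p-1)/(K\kappa_p+1)\big)^2$. In a bound uniform over the dimension, no choice of directions or step matrices can do more than replace $K\kappa_p$ by its square root. Any further saving must come from using fewer products per step, as (12) does.

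**EXAMPLE.** Let $K=4$, $\kappa_p=10^8$, and $p=100$, so that $\alpha_p\approx10^4$ and $\beta=1/\log3$. If the $\ell_j$ are distinct, an iteration on $p$ columns needs about $10^6$ products per unit of $\log(1/\varepsilon)$, or more, in the worst case. Theorem 2 needs fewer than $2\times10^4$. If all the $\ell_j$ coincide, then $\alpha=p\alpha_p$, and Theorem 1 shows that no such saving is possible.

These results concern the number of products in the limit of high accuracy. The radius $\delta$ and the additive constant in Theorem 2 depend on $p$ and on the spacing of the distinct $\ell_j$, because the Lagrange interpolation in Lemma 2 can be badly conditioned. We have not analyzed rounding errors or made numerical tests. The exact constant when $\alpha$ and $p\beta$ are comparable remains open.
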